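# Strict Bounds with Analytic Kernels in One Dimension: Program Size and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Strict bounds on a linear functional are usually computed by dividing the model into cells, with an error that falls like a power of the number of cells. This paper asks how small the program can be if arbitrary auxiliary variables are allowed. The model depends on one variable, the kernels are fixed and piecewise analytic, and the prior information is either $0\le x\le 1$ or positivity with bounded mass. Under these assumptions, a single system of $(\log 1/\varepsilon)^{2+o(1)}$ linear inequalities, together with the misfit constraint, brackets the strict bounds for all data with correction terms $\varepsilon$. This covers the seismic example of Stark (1990). The exponent 2 cannot be lowered in general: if the data are the first $n\ge4$ moments and the functional is the next moment, every such system has at least $(\log 1/\varepsilon)^{2-o(1)}$ inequalities. The same arguments show that the cyclic polytope on $Q$ equally spaced points has extension complexity $(\log Q)^{2+o(1)}$ in every fixed dimension $d\ge4$.

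**Keywords.** Strict bounds, discretization error, moment problems, extended formulations, nonnegative rank, cyclic polytopes.

## 0 Preamble

Stark [11] computed a conservative confidence envelope for seismic velocity in Earth's core from 30 data. He replaced the kernels by step functions and enlarged the misfit tolerance to pay for the replacement. Bringing the enlargement down to about 4% of the tolerance took 19,118 grid points. Step functions converge at first order at best, so each further decimal digit multiplies the grid by roughly ten or more.

This cost is not forced by linear programming. For the same kernels and prior information, $k$ digits can be certified with $k^{2+o(1)}$ linear inequalities. For a problem with four polynomial kernels, no linear program does essentially better.

## 1 Introduction

The bracketing methods of Lang [8] and Stark [11] replace an infinite-dimensional set of models by a finite system of linear inequalities. Two correction terms make the answer rigorous: one is added to the misfit tolerance and the other is subtracted from the bound. Neither the system nor the corrections depend on the measured data. We ask how the size of the system must grow as the corrections shrink.

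With pointwise bounds on the model, the set of possible predictions is a zonoid, and a division into cells approximates it by a sum of line segments. Such sums converge at algebraic rates; see Bourgain, Lindenstrauss and Milman [3]. For positivity constraints, Stark [11, §7.2.2] found sharp conservative discretization harder, and suggested that it leads to integer variables.

Auxiliary variables can do much better for particular sets. Ben-Tal and Nemirovski [1] approximate a disc within $\varepsilon$ using $O(\log 1/\varepsilon)$ inequalities. The closest earlier work is that of Bogomolov, Fiorini, Maksimenko and Pashkovich [2] on the cyclic polytope

$$
P_Q^d=\operatorname{conv}\{(i,i^2,\dots,i^d): i=1,\dots,Q\}.
$$

This is the moment set of probability measures on a uniform grid. They describe it with $O((\log Q)^{\lfloor d/2\rfloor})$ inequalities and point out that no matching lower bound is known. Lower bounds by rectangle covering cannot exceed $O(d^2\log Q)$ [6].

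We show that the correct exponent is 2 for every fixed $d\ge4$. The upper bound extends to analytic kernels and to two-sided pointwise constraints, which the construction of [2] does not treat. Both bounds use Yannakakis' correspondence between linear programs and nonnegative factorizations [12], whose approximate form appears in [4].

Section 2 defines size and accuracy and states the results. Section 3 constructs short labels for the cells of a sequence of grids. Section 4 uses them for positivity constraints, where the idea is easiest to see, and section 5 for pointwise bounds. Section 6 proves the lower bound. Section 7 discusses limitations and the origin of the techniques. Appendix A treats the seismic kernels.

## 2 Strict Bounds and Linear Programs

### 2.1 Notation

The domain is a disjoint union of finitely many compact intervals. On each of them, the real kernels $f_0,f_1,\dots,f_n$ extend analytically to a neighborhood of the interval. Put

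$$
H[x]=\int f_0\,x,\qquad \mathbf f[x]=\Big(\int f_j\,x\Big)_{j=1}^n .
$$

The prior set $\mathsf C$ is one of the following:

- *Positivity:* the nonnegative measures of mass at most one.
- *Pointwise bounds:* the measurable functions with $0\le x\le1$.

Fix any misfit norm on $\mathbf R^n$. The lower strict bound is

$$
V(\delta,\chi)=\inf\{H[x]:x\in\mathsf C,\ \|\mathbf f[x]-\delta\|\le\chi\},
$$

with $\inf\emptyset=+\infty$. Upper bounds come from $-H$. Both are determined by the compact convex set

$$
\mathsf Z=\{(\mathbf f[x],H[x]):x\in\mathsf C\}\subset\mathbf R^{n+1}.
$$

Constants, including those in $O(\cdot)$, may depend on the kernels and the norm. They do not depend on the data or the accuracy.

### 2.2 Size and Accuracy

A *program of size $m$* consists of a polyhedron $\mathsf P$ and affine maps $\tilde{\mathbf f}:\mathsf P\to\mathbf R^n$ and $\tilde H:\mathsf P\to\mathbf R$. The polyhedron is defined by $m$ linear inequalities and any number of linear equations, in any finite number of variables. The value of the program is

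$$
\tilde V(\delta,\chi)=\inf\{\tilde H(\xi):\xi\in\mathsf P,\ \|\tilde{\mathbf f}(\xi)-\delta\|\le\chi\}.
$$

It has *accuracy $\varepsilon$* if, for all $\delta$ and all $\chi\ge0$,

$$
\tilde V(\delta,\chi+\varepsilon)-\varepsilon\le V(\delta,\chi),
\qquad
V(\delta,\chi+\varepsilon)-\varepsilon\le\tilde V(\delta,\chi). \tag{1}
$$

For $\chi\ge\varepsilon$, two solutions of the program then bracket the strict bound:

$$
\tilde V(\delta,\chi+\varepsilon)-\varepsilon\ \le\ V(\delta,\chi)\ \le\ \tilde V(\delta,\chi-\varepsilon)+\varepsilon .
$$

The discrete dual in [11, §7.3.2] is the dual of such a program, with two inequalities per cell and correction terms $\varrho_f,\varrho_h$ in place of $\varepsilon$.

Programs built from cells cannot converge quickly. Suppose $0\le x\le1$ on $[0,1]$ and the first two kernels are $1$ and $t$. Their possible predictions form a region bounded by two parabolic arcs. With $m$ cells the predictions form a polygon with at most $2m$ sides, so $\varepsilon\ge cm^{-2}$.

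### 2.3 Results

**Theorem 1.** *For the kernels and either prior of section 2.1, there is a constant $C$ such that, for all small $\varepsilon$, some program of accuracy $\varepsilon$ has size at most*

$$
(\log 1/\varepsilon)^2(\log\log 1/\varepsilon)^C .
$$

**Theorem 2.** *Let the domain be $[0,1]$, fix $n\ge4$, and take $f_j(t)=t^{j-1}$ for $1\le j\le n$ and $f_0(t)=t^n$. For either prior there is $c>0$ such that, for all small $\varepsilon$, every program of accuracy $\varepsilon$ has size at least*

$$
c\,(\log 1/\varepsilon)^2/(\log\log 1/\varepsilon)^3 .
$$

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of facets of a polytope that projects onto $P$.

**Theorem 3.** *For each fixed $d\ge4$ there are $c,C>0$ such that, for all large $Q$,*

$$
c\,\frac{(\log Q)^2}{(\log\log Q)^3}\le\operatorname{xc}(P_Q^d)\le(\log Q)^2(\log\log Q)^C .
$$

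### 2.4 From Nonnegative Sums to Programs

Write $z(x)=(\mathbf f[x],H[x])$, and let $\mathsf Y\subset\mathsf C$ satisfy $\mathsf Z=\operatorname{conv}z(\mathsf Y)$. For a Euclidean unit vector $\lambda\in\mathbf R^{n+1}$, define the *slack*

$$
S_\lambda(x)=\max_{z\in\mathsf Z}\lambda\cdot z-\lambda\cdot z(x),\qquad x\in\mathsf Y .
$$

Suppose there are bounded nonnegative functions $a_1,\dots,a_m$ on $\mathsf Y$, called *atoms*, such that every $S_\lambda$ is uniformly within $\varepsilon'$ of a nonnegative combination of them. Then there is a program of size $O(m)$ and accuracy $O(m\varepsilon')$.

To see this, let $\mathsf U$ be the span of the atoms, the constant 1 and the coordinates of $z$, with the supremum norm. Its dimension $D$ is at most $m+n+2$. By Auerbach's lemma, $\mathsf U$ has a basis $e_1,\dots,e_D$ of unit vectors whose coordinate functionals have norm one. Let $\mathsf P$ consist of the linear functionals $\xi$ on $\mathsf U$ with

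$$
\xi(1)=1,\qquad \xi(a_i)\ge0,\qquad |\xi(e_k)|\le1,
$$

and put $(\tilde{\mathbf f},\tilde H)(\xi)=\xi(z)$.

Evaluation at any $x\in\mathsf Y$ belongs to $\mathsf P$, so the image of $\mathsf P$ contains $\mathsf Z$. Every $\xi\in\mathsf P$ has norm at most $D$, so $\xi(S_\lambda)\ge-D\varepsilon'$ for all $\lambda$. Hence $\xi(z)$ is within $D\varepsilon'$ of $\mathsf Z$. These two facts give (1). □

## 3 Labeling the Cells

We shall use $T$ nested grids, where $T$ is of order $\log 1/\varepsilon$. There are too many cells to give each its own atoms, so cells with the same label will share them. We arrange that a cell near a root of a given function shares its label only with cells where that function is much larger.

### 3.1 Cells and Roots

Cut the domain into shorter intervals and rescale each to $[0,1]$, so that the kernels are holomorphic for $|z|<5$. Work on one interval, and let $\mathsf W$ be the span of the kernels and the constants. There is an integer $N\ge1$ such that every nonzero $p\in\mathsf W$ has the form

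$$
p(z)=g(z)\prod_k(z-r_k), \tag{2}
$$

with at most $N$ factors, where $g$ has no zeros and $|g'/g|\le N$ on $|z|\le3$.

Indeed, given $p$ on the unit sphere of $\mathsf W$, choose a circle about 0, of radius between 3 and 4, on which $p$ has no zero. The monic polynomial formed from the zeros inside the circle has constant degree and varies continuously near $p$. The quotient $g$ also varies continuously. A finite cover of the sphere gives $N$.

Fix a large integer $M$. A *cell of level $j$* is an interval $c=[i\Delta,(i+1)\Delta)$ in $[0,1]$ with $\Delta=M^{-j}$; the last cell includes 1. It is named by $j$ base-$M$ digits and has $M$ children. Put

$$
p_c(u)=p((i+u)\Delta)=\sum_{k\ge0}p_{c,k}u^k,\qquad \|p\|_c=\sum_k|p_{c,k}| .
$$

This norm is submultiplicative and does not increase from a cell to a child. For every $t\in c$,

$$
\|p\|_c\asymp\frac1\Delta\int_c|p|\asymp|g(0)|\prod_k(|t-r_k|+\Delta), \tag{3}
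$$

with constants depending only on $N$. The upper bound on the norm follows from submultiplicativity and Cauchy's estimate for $g$. The lower bound on the integral follows because at least half of $c$ is at distance $\Delta/(4N)$ or more from every root.

Choose $\kappa=\kappa(N)>0$ so that

$$
\kappa\Delta\|p\|_c\le\int_c|p|\le\Delta\|p\|_c, \tag{4}
$$

and set $\eta=\kappa/12$ and $L=2/\eta+5$.

Call a cell *special* if its left endpoint is within $K\Delta$ of some $r_k$. The cell of level 0 is also special. All other cells are *ordinary*. Taking first $K\ge2$ and then $M$ large, in terms of $N$, we obtain three properties.

**(a)** Each level has $O(1)$ special cells, and the parent of a special cell is special.

**(b)** If $c$ is ordinary, then $|p_{c,0}|-\sum_{k\ge1}|p_{c,k}|\ge\frac34\|p\|_c$.

**(c)** If $c$ is special and has parent $\bar c$, then $\|p\|_{\bar c}\ge L\|p\|_c$.

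Property (a) follows from the definition. For (b), submultiplicativity gives

$$
\|p\|_c/|p_{c,0}|\le(1+1/K)^N(1+O(1/M))\le8/7 .
$$

For (c), use (3) at the left endpoint of $c$. On passing to the parent, one factor grows by at least $M/(K+1)$ and none decreases.

### 3.2 Checkpoints and Fingerprints

For each pair of distinct roots $r,r'$, let $d$ be the least positive integer with $M^{-d}\le|r-r'|/4$. For $j<d$ put $\Lambda_j(d)=\emptyset$. For $d\le j\le T$, let $s\ge0$ be the largest integer with

$$
2^s-1\le\frac{j-d}{2N},
$$

and let $\Lambda_j(d)$ be the set of multiples of $2^s$ in $[d,j]$. Its least element $\ell$ satisfies

$$
d\le\ell\le d+\frac{j-d}{2N}. \tag{5}
$$

Since $j-d<4N2^s$, the set has at most $4N+1$ elements. Given $j$, it is determined by $s$ and its cardinality.

The set $\Lambda_j$ of *checkpoints* is the union of the $\Lambda_j(d)$ over all pairs of roots. It has these properties:

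- $|\Lambda_j|=O(1)$, and $\Lambda_{j+1}\subset\Lambda_j\cup\{j+1\}$.
- For given $j$, there are $(\log T)^{O(1)}$ possibilities for $\Lambda_j$ as $p$ varies.
- For given $p$, only $O(\log T)$ levels are ever checkpoints, because each pair $(d,s)$ contributes $O(1)$ of them.

Let $q>M$ be prime. Given a *key* $\gamma\in\mathbf F_q^T$, define the *fingerprint* of the cell with digits $i_1,\dots,i_\ell$ to be $\sum_k\gamma_ki_k\bmod q$. We want distinct special cells to have distinct fingerprints at every level that is ever a checkpoint. This requires $\gamma\cdot v\ne0$ for a list of $O(\log T)$ nonzero vectors $v\in\{1-M,\dots,M-1\}^T$.

Choose $q=O(\log T)$ at least twice the maximum length of such a list. A random key then works for a given list with probability at least $1/2$. There are at most $(2M)^{Tq}$ lists. By the union bound, some fixed family of $O(Tq)$ keys contains a working key for every list. Choose one for $p$.

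The *label* of a cell of level $j$ consists of its last $R$ digits, its own fingerprint, and the fingerprints of its ancestors at the levels in $\Lambda_j$. Here $R$ is a constant chosen below; if $j<R$, all digits are kept.

There are $(\log T)^{O(1)}$ labels at each level. A child's label is determined by its last digit and its parent's label. The labelings at levels $j$ and $j+1$ are determined by the *rule* $(\gamma,\Lambda_j,\Lambda_{j+1})$. For each $j$, as $p$ varies,

$$
\text{the number of rules is at most } T(\log T)^{O(1)}. \tag{6}
$$

### 3.3 Isolation of the Special Cells

If $R$ is large enough, the following holds. Whenever $c$ is special and $\tilde c\ne c$ has the same level and label,

$$
\|p\|_{\tilde c}\ge L\|p\|_c . \tag{7}
$$

Let the level be $j$, and let $t,\tilde t$ be the left endpoints of $c,\tilde c$. Put $D=|t-\tilde t|$ and $X=D/\Delta$. The last $R$ digits agree, so $X\ge M^R$. Choose a root $r$ with $|t-r|\le K\Delta$. We claim that every root $r'$ satisfies

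$$
|\tilde t-r'|\ge\frac{D}{16M}\,X^{-1/(2N)}. \tag{8}
$$

Only the case $|\tilde t-r'|<D/2$ needs proof. For large $R$ we then have $D/4\le|r-r'|\le2D$. The integer $d$ belonging to this pair satisfies

$$
D/(16M)\le M^{-d}\le D/2 .
$$

Thus $d\le j$ and $M^{j-d}\le X$. Take the checkpoint $\ell$ of (5). The ancestors of $c$ and $\tilde c$ at level $\ell$ are distinct, since $M^{-\ell}<D$, and they have the same fingerprint. The first is special, so the second is ordinary. Therefore

$$
|\tilde t-r'|\ge(K-1)M^{-\ell}\ge M^{-d}X^{-1/(2N)},
$$

which proves (8).

Now compare the products in (3) at $\tilde t$ and at $t$. The ratio of the factors belonging to $r$ is at least $X/(2K+2)$. By (8) and $|t-r'|\le|\tilde t-r'|+D$, each other ratio is at least a constant times $X^{-1/(2N)}$. So $\|p\|_{\tilde c}/\|p\|_c$ is at least a constant times $X^{1/2}$, which exceeds $L$ for large $R$. □

Since $L>1$, two special cells of one level never share a label. Call a label *special* if it belongs to a special cell. For a label $\sigma$ occurring at a given level, put

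$$
\mu(\sigma)=\min\{\|p\|_c:\ c\text{ has label }\sigma\}.
$$

For a special label, the special cell attains this minimum. If some digit leads from the label $\sigma$ to the label $\sigma'$, then

$$
\mu(\sigma)\ge\mu(\sigma'),\qquad\text{and}\qquad \mu(\sigma)\ge L\mu(\sigma')\ \text{ if $\sigma'$ is special}. \tag{9}
$$

To check this, take a cell attaining $\mu(\sigma)$. Its child with that digit has label $\sigma'$, which gives the first inequality. For the second, use (c) if this child is special and (7) if it is not.

## 4 Positivity Constraints

Take $\mathsf Y$ to consist of the unit point masses and the zero measure. One atom handles the zero measure. On each interval, the slack at the point mass $t$ is $p(t)$, where $p\ge0$ lies in a bounded subset of $\mathsf W$. We treat the intervals separately, extend their atoms by zero, and assume $p\ne0$.

Suppose $t$ lies in a cell of level $j$ with label $\sigma$ and has local coordinate $u\in[0,1]$ there. Define

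$$
\Phi_j(t)=
\begin{cases}
p_c(u), & \text{if $\sigma$ is the label of the special cell $c$},\\
\tfrac12\mu(\sigma), & \text{if $\sigma$ is not special.}
\end{cases}
$$

The cell $c$ need not contain $t$. Since $\Phi_0=p$,

$$
p=\sum_{j=0}^{T-1}(\Phi_j-\Phi_{j+1})+\Phi_T. \tag{10}
$$

Fix a step $j$ and a rule. The *type* of $t$ is its label at level $j$ together with its next digit. The atoms are the indicator of a type multiplied by $1$ or by $1\pm u^k$, $k\ge1$, where $u$ is now the local coordinate at level $j+1$.

For functions on one type, write $A\succeq B$ if $A-B$ is a uniformly convergent nonnegative combination of its atoms. The coefficients may depend on $p$. For a cell $c$ of level $j+1$ we have $\|p\|_c\succeq p_c(u)$. If $c$ is ordinary, (b) also gives $p_c(u)\succeq\frac12\|p\|_c$.

We claim that $\Phi_j\succeq\Phi_{j+1}$ on every type. Let $c$ attain $\mu(\sigma)$, and let $c'$ be its child with the digit of the type. Then $c'$ has the same label as the level $j+1$ cell containing $t$. If $c'$ is special, so is $c$, and $\Phi_j=\Phi_{j+1}$. If $c'$ is ordinary, then

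$$
\Phi_j\succeq\tfrac12\|p\|_{c'}\succeq\Phi_{j+1}.
$$

The first relation holds because $\Phi_j$ is either $p_{c'}(u)$ or $\frac12\|p\|_c$. The second follows from (7) if the new label is special, and from the definition of $\mu$ otherwise.

It remains to discard the high powers. At level $j+1$, Cauchy's estimate gives $|p_{c,k}|=O(M^{-(j+1)k})$, and the atoms of degree $k$ were used with coefficients of that order. Dropping those with $k>T/(j+1)$ costs $O(M^{-T})$ per step. Also, $\Phi_T$ is within $O(M^{-T})$ of a nonnegative constant on each type of the last step. The total error is $O(TM^{-T})$.

By (6), the number of atoms kept, over all rules, is at most

$$
\sum_{j=0}^{T-1}T(\log T)^{O(1)}\Big(1+\frac{T}{j+1}\Big)=T^2(\log T)^{O(1)}. \tag{11}
$$

Section 2.4, with $T$ a large multiple of $\log1/\varepsilon$, proves Theorem 1 for this prior. □

**Example: cyclic polytopes.** Choose the least $T$ with $M^T>Q$, and put $t=i/M^T$. By Gale's evenness condition (see [2]), the slack of a facet of $P_Q^d$ is a product of factors $(i-k)(i-k-1)$, possibly multiplied by $i-1$, by $Q-i$, or by both.

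Let $p$ be the product of the quadratic factors. It has the form (2) with $N=d$ and constant $g$. It is nonnegative at the left endpoint of every cell, and this is the only positivity used above. No powers above $d$ occur, and $u=0$ at level $T$. Hence (10) is an exact nonnegative combination of $T^2(\log T)^{O(1)}$ atoms. The two linear factors multiply their number by at most four.

Yannakakis' theorem [12] says that the extension complexity of a polytope of positive dimension is the least number of nonnegative rank-one matrices summing to its vertex–facet slack matrix. The upper bound in Theorem 3 follows. □

## 5 Pointwise Bounds

Let $\mathsf Y$ consist of the models with values in $\{0,1\}$ and at most $N$ jumps on each interval. The indicator of $\{p>0\}$ maximizes $\int px$ and has at most $N$ jumps. So the compact set $z(\mathsf Y)$ has convex hull $\mathsf Z$. The slack is a sum, over the intervals, of terms

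$$
S(x)=\int_0^1(p_+-px),
$$

where $p_+=\max(p,0)$ and $p$ lies in a bounded subset of $\mathsf W$. It suffices to treat one term, with $p\ne0$.

Now $p$ changes sign, and several jumps of $x$ may receive the same label. We need a telescoping sum that allows for both.

### 5.1 Types and Atoms

For a cell $b$ of length $\Delta$, let $x_b$ be the restriction of $x$ to $b$, rescaled to $[0,1]$. Let $e_b\in\{0,1\}$ be its majority value, with $e_b=0$ in a tie. Put

$$
w_{b,k}=\Delta\int_{\{x_b\ne e_b\}}u^k\,du,\qquad w_b=w_{b,0}.
$$

The *weight* $w_b$ is at most $\Delta/2$, and it is at least the sum of the weights of the children of $b$.

Call $b$ *occupied* if $w_b>0$; the cell of level 0 always counts as occupied. Each level has at most $N$ occupied cells. Call $b$ *heavy* if $w_b\ge\eta\Delta$. Among the occupied cells with a given level and label, the one of greatest weight is the *leader*, with ties going to the leftmost.

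Fix a step $j$ and a rule. List the occupied cells of levels $j$ and $j+1$ from left to right. The *type* of $x$ records:

- their labels and parent–child relations;
- which of them are heavy, and how their weights compare;
- their majority values, and those of all children of the occupied cells of level $j$.

There are $(\log T)^{O(1)}$ types. The atoms are the indicator of a type multiplied by one of

$$
1,\quad w_b,\quad \tfrac\Delta2-w_b,\quad |w_b-\eta\Delta|,\quad |w_b-w_{\tilde b}|,\quad w_{\bar b}-\sum_{b\subset\bar b}w_b,\quad w_b\pm w_{b,k}.
$$

Here $b,\tilde b$ are occupied cells of level $j+1$, $\Delta=M^{-j-1}$, and $\bar b$ is an occupied cell of level $j$. Cells are identified by their places in the list. The expressions inside absolute values have fixed signs on each type. Define $\succeq$ as before, using these atoms.

### 5.2 Comparing Two Cells

For two cells $c,b$ of the same level, possibly far apart, define

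$$
F(c,b)=\Delta\int_0^1\big((p_c)_+-p_c\,x_b\big)\,du .
$$

For $e\in\{0,1\}$, define $F(c,e)$ by replacing $x_b$ with the constant $e$. Then $I(c)=F(c,0)+F(c,1)$ equals $\int_c|p|$.

In the relations below, $c$ and $b$ have level $j+1$ and $b$ is occupied. Since $F(c,b)=F(c,e_b)\pm\sum_kp_{c,k}w_{b,k}$,

$$
F(c,e_b)-\|p\|_cw_b\ \preceq\ F(c,b)\ \preceq\ F(c,e_b)+\|p\|_cw_b. \tag{12}
$$

If $c$ is ordinary, then

$$
F(c,b)\succeq\tfrac12\|p\|_cw_b. \tag{13}
$$

Indeed, $p$ has one sign on $c$, so $F(c,e_b)$ is either 0 or $I(c)$. In the first case $F(c,b)=\Delta\int_{\{x_b\ne e_b\}}|p_c|$, and (b) gives (13). In the second case $I(c)\ge\frac34\Delta\|p\|_c\succeq\frac32\|p\|_cw_b$, and we apply (12).

Say that a special cell $c$, of any level, *favors* $e$ if $F(c,e)\le I(c)/4$. It favors at most one value. Define

$$
G(c)=
\begin{cases}
F(c,e), & \text{if $c$ favors $e$},\\
I(c)/8, & \text{if $c$ favors neither value.}
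\end{cases}
$$

Then $0\le G(c)\le F(c,e)$ for both values of $e$. If $c$ does not favor $e$, then $F(c,e)-G(c)\ge I(c)/8$. Moreover,

$$
G(c)\ge\sum_{c'}G(c'), \tag{14}
$$

where the sum is over the special children of $c$. If $c$ favors $e$, this follows from the additivity of $F(\cdot,e)$. Otherwise, (c) and (4) bound the sum by $\Delta\|p\|_c/L\le I(c)/8$, where $\Delta$ is the length of $c$.

Call $b$ *compatible* with the special cell $c$ if $b$ is heavy or $c$ favors $e_b$. From (12),

$$
F(c,b)\succeq G(c)-\|p\|_cw_b\qquad\text{always}, \tag{15}
$$

$$
F(c,b)\preceq G(c)+(1+1/\eta)\|p\|_cw_b\qquad\text{if $b$ is compatible}, \tag{16}
$$

$$
F(c,b)\succeq G(c)+\tfrac12\|p\|_cw_b\qquad\text{if $b$ is not compatible}. \tag{17}
$$

For (16), either $F(c,e_b)=G(c)$, or $b$ is heavy and $F(c,e_b)\le\Delta\|p\|_c\preceq\|p\|_cw_b/\eta$. For (17), $b$ is not heavy, so

$$
F(c,e_b)-G(c)\ge\tfrac18\kappa\Delta\|p\|_c=\tfrac32\eta\Delta\|p\|_c\succeq\tfrac32\|p\|_cw_b .
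$$

### 5.3 The Telescoping Sum

At each level $j\ge1$, *pair* a special cell $c$ with the leader of its label, provided there is a leader and it is compatible with $c$. At level 0, pair the only cell with itself. Write $\sigma(b)$ for the label of $b$, and set

$$
\Phi_j(x)=\sum_{\text{pairs }(c,b)}F(c,b)+\sum_{\substack{c\text{ special,}\\ \text{unpaired}}}G(c)+\sum_{\substack{b\text{ occupied,}\\ \text{unpaired}}}\tfrac12\mu(\sigma(b))\,w_b. \tag{18}
$$

A cell that is both special and occupied plays the two roles separately. We have $\Phi_0=S$ and $\Phi_T=O(M^{-T})$.

We prove that $\Phi_j\succeq\Phi_{j+1}$ on each type. Given $p$, the type settles every case distinction below. The first stage passes each term of $\Phi_j$ to the children.

1. An unpaired special cell gives $G(c)$ to each special child $c$, by (14).
2. An unpaired occupied cell with label $\sigma$ gives $\frac12\mu(\sigma)w_b$ to each occupied child $b$.
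3. The term of a pair is exactly the sum of $M$ terms $F(c,b)$, where $c$ and $b$ are children with the same last digit, and hence the same label. If $b$ is unoccupied, this term is a nonnegative constant, and it is at least $G(c)$ if $c$ is special. If $b$ is occupied and $c$ is ordinary, replace the term by $\frac12\|p\|_cw_b$, using (13). If $b$ is occupied and $c$ is special, keep the term and call $b$ the *heir* of $c$.

Everything discarded is a nonnegative combination of atoms. Every special cell has a special parent, and every occupied cell has an occupied parent. Thus each special cell $c$ of level $j+1$ now holds either $G(c)$ or the term $F(c,b)$ of its unique heir.

By (7) and (9), each occupied cell $b$ that is not an heir holds at least $\frac12\mu(\sigma(b))w_b$. If its label is that of a special cell $c$, it holds at least

$$
\tfrac L2\|p\|_cw_b. \tag{19}
$$

The second stage compares these holdings with $\Phi_{j+1}$, one label at a time. For a label that is not special, they already suffice. Take the label of a special cell $c$. If no occupied cell has this label, $c$ holds the required $G(c)$. Otherwise, every occupied cell with this label, other than the leader and the heir, pays for its own term by (19). Two cases remain.

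*The leader is the heir.* If it is compatible with $c$, the term held is exactly the term required. If it is not, (17) supplies both required terms.

*The leader $b^*$ is not the heir.* Let $w$ be the weight of the heir, or zero if there is none. Then $w\preceq w_{b^*}$. By (15) and (19), the holdings of $c$, the heir and the leader dominate

$$
G(c)-\|p\|_cw+\tfrac L2\|p\|_cw_{b^*}.
$$

By (16) and (18), their required terms are dominated by

$$
G(c)+(1+1/\eta)\|p\|_cw_{b^*}+\tfrac12\|p\|_cw .
$$

Since $L/2=1/\eta+5/2$, the difference is $\frac32\|p\|_c(w_{b^*}-w)\succeq0$.

This proves $\Phi_j\succeq\Phi_{j+1}$. The atoms $w_b\pm w_{b,k}$ entered through $O(1)$ uses of (12) and (13), with coefficients $|p_{c,k}|$. So the truncation and the count (11) apply again. We obtain $T^2(\log T)^{O(1)}$ atoms and error $O(TM^{-T})$. Section 2.4 completes the proof of Theorem 1. □

## 6 The Lower Bound

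The two factors of $T$ in the construction came from the levels and from the keys. We now show that both are needed. On average, one atom is useful at only a few levels. At each level, the useful atoms must distinguish exponentially many locations.

### 6.1 Quartics with Two Double Roots

Let $T$ be large, $Q=2^T$, and $\mathsf G=\{0,1/Q,\dots,1-1/Q\}$. Suppose that nonnegative functions $\alpha_i,\beta_i$ satisfy

$$
\Big|\sum_{i=1}^m\alpha_i(t)\beta_i(a,b)-(t-a)^2(t-b)^2\Big|\le Q^{-10},\qquad t,a,b\in\mathsf G. \tag{20}
$$

We prove that

$$
m\ge cT^2/(\log T)^3. \tag{21}
$$

We may assume $m\le T^2$. Discard zero terms and rescale so that $\max\alpha_i=1$. Then $\beta_i\le2$. Put

$$
U(t)=\{i:\alpha_i(t)\ge Q^{-5}\}.
$$

Let $\Gamma=130m$, and let $B$ be the least power of two greater than $\Gamma$. In this section cells are in base $B$, with levels $0,\dots,J$, where

$$
J=\lfloor T/\log_2B\rfloor\ge cT/\log T .
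$$

Let $c_j(t)$ be the cell of level $j$ containing $t$, and let $A_i(c)$ be the maximum of $\alpha_i$ on $c\cap\mathsf G$.

A child $c'$ of $c$ is a *hole for $i$* if $A_i(c')<A_i(c)/\Gamma$. A point $t$ is *high for $i$ at level $j$* if $\alpha_i(t)\ge A_i(c_j(t))/\Gamma$. If $t$ is high at level $j$, then no cell of a later level containing $t$ is a hole. For $j<J$ and $a\in c_j(t)$, define

$$
E_j(t,a)=\{i\in U(t):\ t\text{ is high for $i$ at level $j$, and }c_{j+1}(a)\text{ is a hole for }i\}.
$$

**These sets distinguish locations.** Let $\Delta=B^{-j}$. Suppose $a\in c_j(t)$, $|t-a|\ge\Delta/4$ and $|t-b|\ge\Delta$. We claim that

$$
E_j(t,a)\not\subset U(b). \tag{22}
$$

Write $P(s)=(s-a)^2(s-b)^2$. Since $P(t)\ge Q^{-4}$, some index $i$ satisfies

$$
\alpha_i(t)\beta_i(a,b)\ge P(t)/(2m).
$$

Then $\alpha_i(t)\ge Q^{-4}/(4m)$, so $i\in U(t)$. For every $s\in\mathsf G$, (20) gives

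$$
\alpha_i(s)\le2m\,\alpha_i(t)\Big(\frac{P(s)}{P(t)}+Q^{-6}\Big). \tag{23}
$$

Taking $s=b$ shows that $i\notin U(b)$.

For $s\in c_j(t)$ we have $P(s)/P(t)\le64(s-a)^2/\Delta^2$. So (23) yields

$$
A_i(c_j(t))\le\Gamma\alpha_i(t),\qquad A_i(c_{j+1}(a))\le\Gamma B^{-2}\alpha_i(t)<A_i(c_j(t))/\Gamma .
$$

Hence $i\in E_j(t,a)$, which proves (22).

**At some level these sets are small.** Choose $t$ uniformly from $\mathsf G$. Let $\theta_{ij}(t)$ be the fraction of the children of $c_j(t)$ that are holes for $i$, and put

$$
Y_i=\sum_{j<J}\theta_{ij}(t)\,1\{t\text{ is high for $i$ at level }j\}.
$$

By considering the first level $k$ at which $t$ is high, we get

$$
e^{Y_i}\le1+\sum_{k<J}\ \prod_{j=k}^{J-1}\Big(e^{\theta_{ij}(t)}\,1\{c_{j+1}(t)\text{ is not a hole for }i\}\Big).
$$

Given $c_j(t)$, the factor with index $j$ has expectation $e^{\theta_{ij}}(1-\theta_{ij})\le1$. Each product therefore has expectation at most one. Jensen's inequality gives $\mathbf EY_i\le\log(J+1)$.

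At level $j$, choose $a$ uniformly from $c_j(t)\cap\mathsf G$. Summing over levels and indices,

$$
\sum_{j<J}\mathbf E|E_j(t,a)|\le m\log(J+1).
$$

Thus some level $j$ with $J/2\le j<J$ satisfies

$$
\mathbf E|E_j(t,a)|\le\nu,\qquad \nu=Cm(\log T)^2/T .
$$

**Counting.** At this level, $|t-a|\ge\Delta/4$ with probability at least $1/2$, and $|E_j(t,a)|>4\nu$ with probability at most $1/4$. So at least a quarter of the cells contain a pair with

$$
|t-a|\ge\Delta/4,\qquad |E_j(t,a)|\le4\nu .
$$

Choose at least $B^j/8$ of these cells, no two adjacent, and one such pair $(t_k,a_k)$ in each.

For $k\ne l$, apply (22) with $b=t_l$. The set $E_j(t_k,a_k)$ is not contained in $U(t_l)$, whereas $E_j(t_l,a_l)$ is. The chosen sets are therefore distinct subsets of $\{1,\dots,m\}$, each with at most $4\nu$ elements. Consequently

$$
(m+1)^{4\nu}\ge B^j/8\ge2^{T/3}.
$$

Since $m\le T^2$, taking logarithms gives (21). □

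### 6.2 Moments and Cyclic Polytopes

We use the affine form of Farkas' lemma: an affine function that is nonnegative on a nonempty polyhedron equals there a nonnegative constant plus a nonnegative combination of the slacks of the defining inequalities.

Take a program of size $m$ and accuracy $\varepsilon$ for the problem of Theorem 2. For $a,b\in\mathsf G$, consider

$$
p_{ab}(s)=s^{n-4}\Big(s-\frac{1+a}2\Big)^2\Big(s-\frac{1+b}2\Big)^2 .
$$

This polynomial is nonnegative on $[0,1]$. It equals $f_0-\sum_{j=1}^n\lambda_jf_j$ for a uniformly bounded vector $\lambda=\lambda(a,b)$. Thus $H[x]\ge\lambda\cdot\mathbf f[x]$ on $\mathsf C$. The second inequality of (1), with $\chi=0$ and $\delta=\tilde{\mathbf f}(\xi)$, shows that

$$
\tilde H(\xi)-\lambda\cdot\tilde{\mathbf f}(\xi)+C\varepsilon\ge0,\qquad \xi\in\mathsf P. \tag{24}
$$

For $t\in\mathsf G$, put $s_t=(1+t)/2$, and let $x_t$ be the indicator of $[s_t,s_t+\sqrt\varepsilon]$. If $\sqrt\varepsilon\le1/(2Q)$, this model satisfies both priors. The first inequality of (1) provides $\xi_t\in\mathsf P$ with

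$$
\|\tilde{\mathbf f}(\xi_t)-\mathbf f[x_t]\|\le\varepsilon,\qquad \tilde H(\xi_t)\le H[x_t]+2\varepsilon .
$$

Apply Farkas' lemma to (24), evaluate at $\xi_t$, and add the nonnegative number $H[x_t]+2\varepsilon-\tilde H(\xi_t)$. The result is a sum of $m+2$ products $\alpha_i(t)\beta_i(a,b)$ of nonnegative functions, and it equals

$$
\int p_{ab}\,x_t+O(\varepsilon)=\frac{\sqrt\varepsilon}{16}\,s_t^{\,n-4}(t-a)^2(t-b)^2+O(\varepsilon).
$$

Divide by $\sqrt\varepsilon\,s_t^{\,n-4}/16$. Because $s_t\ge1/2$, the error becomes $O(\sqrt\varepsilon)$. So (20) holds, with $m+2$ terms, when $T$ is a small multiple of $\log1/\varepsilon$. Now (21) proves Theorem 2. □

For $d\ge4$, the inequality $(i-a)^2(i-b)^2\ge0$ is a valid affine inequality on $P_Q^d$. Apply Farkas' lemma to a smallest extension, restrict to the first $2^{\lfloor\log_2Q\rfloor}$ vertices, and rescale. This gives (20) with no error and $\operatorname{xc}(P_Q^d)+1$ terms. The lower bound in Theorem 3 follows. □

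## 7 Discussion

For analytic kernels in one variable and the two priors considered here, $m$ inequalities can achieve correction terms $\exp(-m^{1/2-o(1)})$. For the moment problems of Theorem 2, they cannot achieve better than $\exp(-m^{1/2+o(1)})$. No integer variables are needed, and positivity and pointwise bounds have the same exponent.

These results concern size only. The constants and the power of $\log\log1/\varepsilon$ grow rapidly with $N$, and nothing is claimed about conditioning or the time needed to construct the program. The construction is not offered as a competitor to a grid at the accuracy used in [11].

The lower bound is proved for moments. Particular kernels, including the seismic ones, might admit smaller programs. The bound also requires one system to serve for all data. It does not apply to methods that choose constraints after seeing the data, or to semidefinite programs. The correct power of the iterated logarithm remains open.

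**Relation to earlier work.** The construction of Bogomolov et al. [2] multiplies one factorization for each pair of roots, paying a logarithm each time. Theorem 3 shows that their bound is nearly sharp for $d=4,5$, and that its exponent is too large for $d\ge6$.

Reusing variables across scales goes back to Ben-Tal and Nemirovski [1]. Shitov [10] and Kwan, Sauermann and Zhao [7] let distant patches of a polytope share variables, and absorb the unwanted cross terms in the slack between patches. Sections 4 and 5 use that idea at every scale. The small family of keys comes from a standard sampling argument, as in Newman [9]. The spacing of the checkpoints resembles the exponential histograms of Datar et al. [5].

The contributions here are the labels satisfying (6) and (7), the telescoping sum (18) for two-sided constraints, and the lower bound (21).

## A The Seismic Kernels

In [11, §7.3.2] the unknown is depth as a function of velocity $v$, on an interval bounded away from zero. Its derivative lies between $0$ and $R_0/v$, where $R_0$ is the radius of the core. Write that derivative as $(R_0/v)\,x(v)$, so that $0\le x\le1$.

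Let $v_j$ be the reciprocal of the $j$th ray parameter. The data kernels vanish for $v>v_j$. For $v<v_j$ they have one of the forms

$$
\frac{2\,(v_j^2-v^2)^{1/2}}{v_j\,v},\qquad \frac{2v}{(v_j^2-v^2)^{1/2}} .
$$

The kernel of the functional is the indicator of $\{v\le v_h\}$.

Cut the velocity interval at $v_h$ and at every $v_j$. On a resulting piece $[v_-,v_+]$, substitute

$$
v=v_+-(v_+-v_-)t^2,\qquad 0\le t\le1 .
$$

The constraint $0\le x\le1$ is unchanged, and each kernel is multiplied by $2(v_+-v_-)tR_0/v$.

If $v_j\le v_-$, the $j$th kernel vanishes on the piece. If $v_j>v_+$, it is analytic there. If $v_j=v_+$, then $(v_j^2-v^2)^{1/2}$ is $t$ times a positive analytic function of $t$, so the Jacobian cancels the singularity. The indicator is constant on each piece, apart from an endpoint.

All the transformed kernels are therefore analytic, and Theorem 1 applies to each bound of the seismic envelope. □
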